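# One fixed function and two additions can approximate any continuous function of one variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single continuous function can generate a dense class under repeated addition and composition. We determine how many additions are needed. There is an entire function $g$ such that the functions $g^n\circ(g^{2n}+g^{2n+3})\circ(g^n+g^{n+1})$, where powers denote iterates, are dense in $C(K)$ for every compact $K\subset\mathbb R$. Thus two additions suffice. One addition does not suffice for any continuous generator. We also show that a bounded number of additions is enough for an explicit generator made of three algebraic pieces, but never for a piecewise linear generator with finitely many pieces. For multivariate functions we obtain bounds that depend only on the number of variables.

## 1 Introduction

Addition and composition can produce very complicated functions from simple ones. The best known example is Kolmogorov's theorem [9], by which every continuous function on a cube in $\mathbb R^d$ can be written as
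$$
f(x_1,\dots,x_d)=\sum_{i=1}^{2d+1}\Phi_i\Bigl(\sum_{j=1}^d\psi_{ij}(x_j)\Bigr)\tag{1.1}
$$
with continuous $\Phi_i,\psi_{ij}:\mathbb R\to\mathbb R$. The number of additions in (1.1) depends only on $d$. The outer functions, however, change with $f$.

If approximation is enough, one can fix the univariate functions and vary finitely many real parameters instead. Maiorov and Pinkus [11] constructed an analytic activation function for which neural networks of a fixed size are dense. Elementary activations with this property were found by Yarotsky [15] and by Zhang, Shen and Yang [17]. The least possible number of neurons was determined in [6] for one variable and, allowing discontinuous activations, in [3] for several variables. All these results use weights and biases that depend on the target function. The same holds for the results on iterated networks in [1, 16], where new additions are also performed at every iteration.

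An older line of work uses no parameters. Schreier and Ulam [12], Sierpiński [13], and Jarník and Knichal [8] showed that compositions of finitely many fixed functions approximate all continuous self-maps of an interval, and in [8] two functions suffice. Subbiah [14] obtained two such functions for the real line. Hence no addition is needed when there are two generators.

Recently Ismailov [7] proved that any continuous non-affine function, together with $1-t/2$, generates a dense class under addition and composition. By taking a non-affine iterative cube root of $1-t/2$, he also obtained a single generator. For this generator the number of additions cannot be bounded (see Remark 3.1), so the main feature of (1.1) is lost. We therefore ask:

> *Can one fixed function approximate all continuous functions using composition and a fixed number of additions? If so, what is the least such number?*

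To our knowledge this question has not been considered before. We prove that **the least number is two**. For a suitable entire function, a formula with two plus signs and one integer parameter runs through a dense set (Theorem 2.1). One addition is never enough (Theorem 2.2). The same entire function serves in every dimension $d$, with a number of additions depending only on $d$ (Theorem 2.3).

This generator comes from a category argument, so we also ask whether a simple function can work. Piecewise linear functions with finitely many pieces cannot (Remark 3.2), but an explicit function built from square roots can (Theorem 4.1). It contains no periodic ingredient and no encoded list of targets. The oscillation needed for approximation is created by iteration.

Several tools are borrowed. Storing targets far out on the line goes back to Birkhoff [2] and is used in [11]. The category method is standard for universal families [5]. Conjugating a translation by a perturbation of the identity is also the starting point of the construction in [7]. The last step in the proof of Theorem 4.1 uses the irrational winding argument of [15, 17] and the median device of [10].

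Section 2 establishes the exact number of additions and treats several variables. Section 3 describes generators for which no bound exists. Section 4 gives the explicit generator.

## 2 Approximation with two additions

We give $C(\mathbb R)$ the topology of uniform convergence on compact sets. Addition and composition are continuous in this topology. A class is dense in $C(\mathbb R)$ exactly when it is dense in $C(K)$ for every compact $K\subset\mathbb R$. For the maps denoted by $g$, $h$ and $h_1$, powers mean iterates, and the zeroth iterate is the identity. We write $\operatorname{Lip}u$ for the Lipschitz constant of $u$.

Fix $g\in C(\mathbb R)$. A *scheme* is a finite list of functions on $\mathbb R^d$. Each entry is a coordinate function, or has the form $g\circ u$ or $u+w$, where $u,w$ are earlier entries. Let $\mathcal S_{d,k}(g)$ consist of the functions occurring in schemes with at most $k$ additions, and put $\mathcal T_k=\mathcal S_{1,k}(g)$. Every expression in $g,+,\circ$ with $k$ plus signs defines an element of $\mathcal T_k$. The class $\mathcal T_0$ consists of the iterates of $g$, and
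$$
\mathcal T_{k+1}\subset\mathcal T_0\cup\{g^a\circ(u+w):\ a\ge0,\ u,w\in\mathcal T_k\}.\tag{2.1}
$$

In the univariate setting of [7] the variable itself is not available. This amounts to replacing $\mathcal T_k$ by its subclass $\{u\circ g:u\in\mathcal T_k\}$. Our negative results apply to this subclass as well. So do our positive results, because the generators in them are homeomorphisms of $\mathbb R$.

### The univariate case

**Theorem 2.1.** *There is an entire function $g$, real on $\mathbb R$ and satisfying $-3/2\le g'\le-1/2$ there, such that the functions*
$$
E_n=g^n\circ(g^{2n}+g^{2n+3})\circ(g^n+g^{n+1}),\qquad n=2,4,6,\dots,
$$
*form a dense subset of $C(\mathbb R)$.*

*Proof.* Let $\mathcal W$ be the set of odd functions $v:\mathbb R\to\mathbb R$ with $\operatorname{Lip}v\le1/2$ and $0\le v\le2$ on $[0,\infty)$. For $v\in\mathcal W$ put
$$
h(y)=y+v(y),\qquad g(t)=3-h(t-3).
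$$
Since $h$ is odd, $g^j(3+y)=3+(-1)^jh^j(y)$. For even $n$ this gives $E_n(3+y)=3+H_n(y)$, where
$$
H_n(y)=h^n\bigl(3+h^{2n}(z)-h^{2n+3}(z)\bigr),\qquad z=3-v(h^n(y))\in[1,5].\tag{2.2}
$$
Thus the first addition squeezes the line into $[1,5]$, away from the fixed point $0$ of $h$. We shall arrange that $h^{2n}$ carries this interval far to the right, that the second addition reads off a tiny perturbation placed there, and that $h^n$ magnifies it to the target.

**Claim.** *Let $v_0\in\mathcal W$ be continuously differentiable, with $v_0'(0)>0$ and $0<v_0<2$ on $(0,\infty)$. Let $F$ be Lipschitz on $[-L,L]$ and constant on $[-\delta,\delta]$, where $0<\delta<L$. Let $R\ge\max\{5,L,\max|F|\}$. Then there are an even $n\ge2$ and $v\in\mathcal W$ such that $v=v_0$ on $[-R,R]$ and $H_n=F$ on $[-L,L]$.*

We prove the claim in Steps 1–4 and deduce the theorem in Step 5.

*Step 1: a map that is eventually a translation.* Let $v_1\in\mathcal W$ equal $v_0$ on $[0,R]$, be affine on $[R,R+2]$, and equal $1$ on $[R+2,\infty)$. Put $h_1(y)=y+v_1(y)$ and $m=\max v_1$, so that $1\le m<2$.

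The $h_1$-orbit of every positive point tends to $+\infty$. Hence there is a function $\xi$ on $(0,\infty)$ such that, on each compact subinterval,
$$
h_1^n(y)=n+\xi(y)\quad\text{for all large }n.\tag{2.3}
$$
On such intervals $\xi$ is increasing and bi-Lipschitz.

The map $h_1^{-1}$ is Lipschitz and moves every nonzero point towards $0$. Near $0$ it is a strict contraction, since $v_0'(0)>0$. Consequently,
$$
\max_{[-R,R]}|h_1^{-n}|\to0,\qquad \operatorname{Lip}\bigl(h_1^{-n}|_{[-R,R]}\bigr)\to0.\tag{2.4}
$$

*Step 2: two perturbations.* Put $\alpha=\xi(\delta)$ and $\beta=\xi(L)$. Choose a compactly supported $\rho:\mathbb R\to[0,1)$ with $\operatorname{Lip}\rho\le1/4$ that is nondecreasing on $(-\infty,\beta+1]$, is affine with positive slope on $[\alpha,\beta+1]$, and satisfies $\rho(\alpha)\ge m-1$. Define
$$
\theta(s)=\int_{-\infty}^s\rho(r)\,dr,\qquad b(s)=\theta(s+1)-\theta(s).
$$
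Then $b$ has compact support, $0\le b<1$, $\operatorname{Lip}b\le1/4$, and $b$ is nondecreasing on $(-\infty,\beta]$. The function
$$
\omega(y)=1+b(\xi(y)),\qquad \delta\le y\le L,
$$
is increasing and bi-Lipschitz, with values in $[m,2)$. Hence there is a Lipschitz function $\Phi:[1,5]\to[-R,R]$ such that
$$
\begin{gathered}
\Phi(3-\omega(y))=F(y),\qquad\Phi(3+\omega(y))=F(-y)\qquad(\delta\le y\le L),\\
\Phi=F(0)\quad\text{on }[3-\omega(\delta),\,3+\omega(\delta)].
\end{gathered}\tag{2.5}
$$
None of these functions depends on $n$.

On $I=\xi([1,5])$ put $\eta_n=h_1^{-n}\circ\Phi\circ\xi^{-1}$. Extend $\eta_n$ to $\mathbb R$ by linear interpolation to zero on the two adjacent unit intervals, and by zero beyond them. By (2.4), $\operatorname{Lip}\eta_n\to0$. Set
$$
\tau_n(s)=-\sum_{j\ge1}\eta_n(s-3j).
$$
Then
$$
\tau_n(s)-\tau_n(s+3)=\eta_n(s).\tag{2.6}
$$
The supports of the summands have bounded overlap, uniformly in $n$, so $\operatorname{Lip}\tau_n\to0$. All the $\tau_n$ vanish on a common left half-line.

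*Step 3: the function $v$.* From now on $n$ is a sufficiently large even integer. Let $\Theta$ be the odd function with
$$
\Theta(y)=y+\theta(y-n)+\tau_n(y-2n),\qquad y\ge0.
$$
It is the identity on $[-R-3,R+3]$. We may assume $\operatorname{Lip}\tau_n\le1/10$, so $\Theta$ is an increasing homeomorphism with $\operatorname{Lip}\Theta^{-1}\le10/9$. Define
$$
h=\Theta\circ h_1\circ\Theta^{-1},\qquad v(y)=h(y)-y.
$$
Then $v$ is odd and $v(\Theta(y))=\Theta(h_1(y))-\Theta(y)$. It follows that $v=v_1$ on $[0,R+2]$, while for $y\ge R+2$,
$$
v(\Theta(y))=1+b(y-n)+\bigl[\tau_n(y-2n+1)-\tau_n(y-2n)\bigr].\tag{2.7}
$$
The bracket has absolute value at most $1/10$ and Lipschitz constant at most $1/5$. It vanishes for $y\le3n/2$, whereas $b(y-n)$ vanishes for $y\ge3n/2$. So the right side of (2.7) takes values in $(0,2)$ and has Lipschitz constant at most $1/4$. This proves that $v\in\mathcal W$.

*Step 4: evaluation of $H_n$.* For $|y|\le R$ and $j\ge0$ we have
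$$
h^j(y)=\Theta(h_1^j(y)).\tag{2.8}
$$
If $\delta\le y\le L$, then (2.3), (2.7) and (2.8) give $v(h^n(y))=\omega(y)$. If $0\le y\le\delta$, then $0\le h_1^n(y)\le n+\alpha$, and therefore
$$
0\le v(h^n(y))\le\max\{m,\,1+b(\alpha)\}=\omega(\delta).
$$
By oddness and (2.5), the number $z$ in (2.2) satisfies $\Phi(z)=F(y)$ for every $y\in[-L,L]$.

The function $\theta$ is constant on a right half-line. Hence (2.3), (2.6) and (2.8) give, for all $z\in[1,5]$,
$$
3+h^{2n}(z)-h^{2n+3}(z)=\tau_n(\xi(z))-\tau_n(\xi(z)+3)=h_1^{-n}(\Phi(z)).
$$
This number lies in $[-R,R]$. Using (2.8) once more, we obtain
$$
H_n(y)=\Theta(\Phi(z))=\Phi(z)=F(y).
$$
The claim is proved.

*Step 5: all targets at once.* Let $\mathcal V$ be the set of entire functions whose restrictions to $\mathbb R$ belong to $\mathcal W$. Under uniform convergence on compact subsets of $\mathbb C$, it is a closed convex subset of the space of entire functions. In particular, it is completely metrizable. It contains
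$$
v_*(\zeta)=\frac12\int_0^\zeta e^{-s^2}\,ds.
$$

Fix $L$ and $F$ as in the claim, and fix $\varepsilon>0$. Let $\mathcal U$ be the set of $v\in\mathcal V$ for which $\max_{[-L,L]}|H_n-F|<\varepsilon$ for some even $n\ge2$. This set is open. We show that it is dense.

The functions $v_0=(1-\kappa)w+\kappa v_*$, with $w\in\mathcal V$ and $0<\kappa<1$, are dense in $\mathcal V$ and satisfy the hypotheses of the claim. Fix such a $v_0$ and a large $R$, and take $v$ and $n$ from the claim. For $\sigma>0$ define the entire function
$$
V_\sigma(\zeta)=\frac1{\sigma\sqrt\pi}\int_{\mathbb R}v(s)\,e^{-(\zeta-s)^2/\sigma^2}\,ds.
$$
On $\mathbb R$ it is odd, bounded by $2$ in absolute value, and has Lipschitz constant at most $1/2$. Pairing $s$ with $-s$ shows that it is nonnegative on $[0,\infty)$. Thus $V_\sigma\in\mathcal V$. As $\sigma\to0$, we have $V_\sigma\to v$ uniformly on $\mathbb R$, so $V_\sigma\in\mathcal U$ for small $\sigma$.

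Now let $\zeta=x+iy$ with $|\zeta|\le R/3$. On $[-R,R]$ the function $v$ agrees with the entire function $v_0$. We may therefore replace this part of the path of integration by the polygonal path with vertices $-R,\ -R+iy,\ R+iy,\ R$. On its vertical sides and on the two remaining real rays,
$$
\operatorname{Re}\bigl((\zeta-s)^2\bigr)\ge\tfrac34(x-\operatorname{Re}s)^2\ge R^2/3,
$$
so their contributions tend to zero uniformly in $\zeta$. The horizontal side contributes
$$
\frac1{\sigma\sqrt\pi}\int_{-R}^Rv_0(s+iy)\,e^{-(x-s)^2/\sigma^2}\,ds,
$$
which tends uniformly to $v_0(\zeta)$. Hence $V_\sigma\to v_0$ uniformly on the disc $|\zeta|\le R/3$. Since $R$ can be arbitrarily large, $\mathcal U$ is dense.

For each $L\in\mathbb N$, choose a countable dense subset of $C[-L,L]$ consisting of Lipschitz functions $F$ that are constant near $0$. Let $\varepsilon$ run through $1,1/2,1/3,\dots$. By Baire's theorem, the corresponding sets $\mathcal U$ have a dense intersection in $\mathcal V$. For every $v$ in this intersection, the function $g(t)=6-t-v(t-3)$ has the required properties. ∎

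The number two cannot be reduced, even if the generator is merely continuous and the variable itself may be used as a summand.

**Theorem 2.2.** *For every $g\in C(\mathbb R)$, the class $\mathcal T_1$ fails to be dense in $C(\mathbb R)$.*

*Proof.* The elements of $\mathcal T_1$ are the functions $g^a$ and $g^a\circ(g^b+g^c)$ with $a,b,c\ge0$. Suppose that they are dense.

If $g(t)>t$ for all $t$, they are all nonnegative at $0$. If $g(t)<t$ for all $t$, they are all nonpositive at $0$. Hence $g$ has a fixed point $p$. Put $q=2p$. The value of an element of $\mathcal T_1$ at $p$ is either $p$ or $g^a(q)$ for some $a$. Thus the orbit of $q$ is dense in $\mathbb R$.

An orbit of a monotone map is a union of two monotone sequences and cannot be dense. So $g$ is not injective. Choose $t_1,t_2$ with
$$
g(t_1)=g(t_2),\qquad t_2-t_1=2\delta>0,
$$
and put $I_-=[q-\delta,q]$, $I_+=[q,q+\delta]$. The orbit of $q$ meets the interiors of both intervals. Hence there are integers $n_\pm\ge1$ and an open interval $U\ni q$, of length less than $2\delta$, such that $g^{n_\pm}(U)\subset I_\pm$.

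Let $K$ be a compact interval containing $p,t_1,t_2$. The conditions
$$
f(K)\subset U,\qquad f(t_1)\ne f(t_2)
$$
define a nonempty open subset of $C(\mathbb R)$, so some $f\in\mathcal T_1$ satisfies them. The first condition excludes the identity. The second excludes all functions of the form $w\circ g$. Therefore $f=g^a\circ u$ with $u(t)=t+g^c(t)$.

We have $u(p)=q$ and $u(t_2)-u(t_1)\ge2\delta$. So the interval $u(K)$ contains $I_+$ or $I_-$. For the corresponding sign,
$$
g^{a+n_\pm}(I_\pm)\subset g^{n_\pm}(U)\subset I_\pm.
$$
Since $q\in I_\pm$, the orbit of $q$ is bounded. This contradicts its density. ∎

### The multivariate case

**Theorem 2.3.** *Suppose that $\mathcal T_k$ is dense in $C(\mathbb R)$, and put*
$$
k_d=(2d+1)\bigl((d+1)k+d\bigr)-1.
$$
*Then $\mathcal S_{d,k_d}(g)$ is dense in $C(K)$ for every compact $K\subset\mathbb R^d$. In particular, $6d^2+7d+1$ additions suffice for the function of Theorem 2.1.*

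*Proof.* Extend $f\in C(K)$ continuously to a cube containing $K$, and write the extension in the form (1.1). This formula contains $(2d+1)(d+1)$ univariate functions and $(2d+1)d-1$ additions. Replace each univariate function by a sequence from $\mathcal T_k$ that converges to it in $C(\mathbb R)$. The resulting functions belong to $\mathcal S_{d,k_d}(g)$ and converge to $f$ uniformly on $K$. ∎

We do not claim that the multivariate bound is optimal.

## 3 Some remarks

The remarks below show that several natural choices of generator admit no bound on the number of additions.

**Remark 3.1.** Suppose that $\bigcup_{a\ge0}g^a(B)$ is bounded whenever $B\subset\mathbb R$ is bounded. Induction based on (2.1) shows that $\{u(0):u\in\mathcal T_k\}$ is bounded for each $k$. Hence no $\mathcal T_k$ is dense. The same argument works with "bounded above" or "bounded below" throughout.

This applies to every continuous solution of $g^3(t)=1-t/2$, and so to the single generator of [7].

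A similar restriction holds for the pair $g_1$, $1-t/2$ of [7] whenever $\operatorname{Lip}g_1\le1$, for instance for ReLU, $\tanh$ and $\sin$. A function obtained from such a pair with $k$ additions has Lipschitz constant at most $2^k$.

**Remark 3.2.** *If $g\in C(\mathbb R)$ is affine on a left half-line and on a right half-line, then no $\mathcal T_k$ is dense.* In particular, this holds for all piecewise linear functions with finitely many pieces.

To prove it, let $\lambda_-$ and $\lambda_+$ be the two slopes. By Remark 3.1 we may assume that $g$ is unbounded above and below. The slopes are then both positive or both negative.

- If they are positive, we may assume that $g(t)>t$ near $+\infty$ and $g(t)<t$ near $-\infty$. Otherwise $(-\infty,M]$ or $[-M,\infty)$ is invariant for all large $M$, and Remark 3.1 applies. Thus $\lambda_\pm\ge1$.
- If they are negative, we may assume that $g^2(t)>t$ near $+\infty$. Otherwise $[g(M),M]$ is invariant for all large $M$. Thus $\Lambda=\lambda_+\lambda_-\ge1$.

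In both cases there is a bounded open interval $J$ such that $g$ maps $\mathbb R\setminus J$ into itself and is affine on both of its components. All iterates of $g$ are then affine on these components. Let $D_0$ be the set of their slopes, which includes $1$, and put
$$
D_{k+1}=D_k\cup D_0\cdot(D_k+D_k).
$$

The nonzero elements of $D_k$ are bounded away from zero. In the first case they are all at least $1$. In the second case each is a sum of at most $2^k$ terms $c\Lambda^j$, where $j\ge0$ and $c$ belongs to a finite set depending on $k$. A bounded interval contains only finitely many values of such sums. This is clear for $\Lambda=1$. For $\Lambda>1$ it follows by induction on the number of terms, after factoring out the lowest power of $\Lambda$.

We claim that there are constants $N_k$ with the following property. For every $u\in\mathcal T_k$, one can remove from $\mathbb R$ at most $N_k$ intervals, each of length at most $N_k$, so that $u$ is affine with slope in $D_k$ on each remaining component. For $k=0$, remove $J$. For $g^a\circ(u+w)$ as in (2.1), first remove the intervals belonging to $u$ and $w$. On each remaining component where $u+w$ is nonconstant, also remove the preimage of $J$. This is an interval of uniformly bounded length, by the preceding paragraph. The claim follows by induction.

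Consequently, if $L$ is large in terms of $k$, every $u\in\mathcal T_k$ is affine on some subinterval of $[-L,L]$ of length $4\pi$. Its distance from $\sin t$ in $C[-L,L]$ is then at least $1$.

**Remark 3.3.** Our results bound the number of additions, and the number of compositions still grows with the accuracy. In Theorem 2.1 all information about the target and the accuracy is carried by the integer $n$.

## 4 Can the generator be simple?

The generator of Theorem 2.1 stores a dense family of targets in its graph. We now show that a bounded number of additions is possible without such storage. Define
$$
h(y)=\begin{cases}\dfrac{y}{\sqrt{1-y^2}},& y^2\le\dfrac12,\\[3mm] \operatorname{sgn}(y)\sqrt{y^2+\dfrac12},& y^2\ge\dfrac12,\end{cases}
\qquad\qquad g(t)=1-h(t-1).\tag{4.1}
$$
The function $g$ is a decreasing homeomorphism of $\mathbb R$ with three algebraic pieces.

For small positive $y$, the map $h$ is a unit translation in the coordinate $-1/y^2$. For large $y$ it is a unit translation in the coordinate $2y^2$. When the first coordinate is carried along the orbits and compared with the second, the difference is periodic and nonconstant. In dynamics, a mismatch of this kind is measured by the Mather invariant (see [4]). We use it to produce a sawtooth function.

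**Theorem 4.1.** *For the function $g$ in (4.1), there is an integer $N$ such that $\mathcal T_N$ is dense in $C(\mathbb R)$.*

*Proof.* Call a family of functions *cheap* if it is contained in the closure of $\mathcal T_k$ for a single $k$. If $u\in\mathcal T_k$ and $w\in\mathcal T_l$, then $u\circ w\in\mathcal T_{k+l}$ and $u+w\in\mathcal T_{k+l+1}$. Hence the sums and the compositions of members of two cheap families form cheap families. The closure of a cheap family is cheap, and so is the family of all iterates of $g$. We must show that $C(\mathbb R)$ is cheap.

All limits below are uniform on compact sets. From (4.1),
$$
g^n(1+y)=1+(-1)^nh^n(y),\qquad\quad h^n(y)=\sqrt{y^2+n/2}\quad\text{for }y\ge1/\sqrt2.\tag{4.2}
$$

*Step 1: constants.* We have $|h(y)-y|\le1-1/\sqrt2$ for all $y$. Hence $t+g(t)=1+z(t)$ with $1/\sqrt2\le z(t)\le2$. By (4.2),
$$
(g^{2i}+g^{2j+1})(t+g(t))=2+\sqrt i-\sqrt j+o(1)\qquad(i,j\to\infty).
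$$
Every real number is a limit of numbers $\sqrt i-\sqrt j$ with $i,j\to\infty$. So the family of all constants is cheap.

*Step 2: affine contractions.* Let $0<|\lambda|<1$. Let $n\to\infty$ through integers with $(-1)^n=\operatorname{sgn}\lambda$, and define $c=c_n>0$ by $c/\sqrt{c^2+n/2}=|\lambda|$. Then $c\to\infty$, and
$$
g^n(1+c+t)-g^n(1+c)=\frac{(-1)^n(2ct+t^2)}{\sqrt{(c+t)^2+n/2}+\sqrt{c^2+n/2}}\longrightarrow\lambda t.
$$
Together with Step 1, this shows that the family $\{\lambda t+\mu:|\lambda|<1,\ \mu\in\mathbb R\}$ is cheap.

*Step 3: a function produced by iteration.* Define a continuous function $Q$ by
$$
Q(s)=\frac1{2-s}\quad(s\le1),\qquad\quad Q(j+r)=\frac j2+\frac1{2-r}\quad(j=0,1,2,\dots;\ 0\le r\le1),
$$
and put $\Psi=\sqrt Q$. Checking the cases $s\le0$ and $s\ge0$ in (4.1) gives
$$
h(\Psi(s))=\Psi(s+1).
$$
For arbitrary $\lambda,\mu\in\mathbb R$ put
$$
\ell_n(t)=\frac1{\sqrt n}\Bigl(1+\frac{\lambda t+\mu-2}{2n}\Bigr),\qquad s_n(t)=n+2-\frac1{\ell_n(t)^2}.
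$$
Then $s_n(t)\to\lambda t+\mu$. On any compact set, $\ell_n(t)=\Psi(s_n(t)-n)$ for large $n$. Hence, along even $n$,
$$
g^n(1+\ell_n(t))-1=\Psi(s_n(t))\longrightarrow\Psi(\lambda t+\mu).
$$
For large $n$ the slope of $\ell_n$ has absolute value less than $1$. By Step 2, the family $\{\Psi(\lambda t+\mu):\lambda,\mu\in\mathbb R\}$ is cheap.

*Step 4: affine maps, squares and square roots.* Write $t_+=\max\{t,0\}$. The function $Q(s)-s_+/2$ is bounded on $\mathbb R$. Therefore, as $m\to\infty$,
$$
\Psi(2m^2+4m\lambda t)-m\longrightarrow\lambda t
$$
for every real $\lambda$. So the family of all affine functions is cheap. Next,
$$
\frac{\Psi(2m^2t)}m\longrightarrow\sqrt{t_+},\qquad m^2\bigl(\Psi(t/m)+\Psi(-t/m)-2\Psi(0)\bigr)\longrightarrow\Psi''(0)\,t^2,
$$
and $\Psi''(0)\ne0$. Hence $\sqrt{t_+}$ and $t^2$ are cheap. By squaring, so are $t_+$ and $Q$. Since
$$
\max\{u,w\}=w+(u-w)_+,\qquad\min\{u,w\}=u-(u-w)_+,
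$$
the maxima and minima of pairs from a cheap family form a cheap family.

*Step 5: a sawtooth.* Letting $m\to\infty$ through the integers, we obtain the cheap function
$$
P(t)=\lim_{m\to\infty}\bigl(t+m+1-2Q(t+m)\bigr).
$$
It has period $1$, and $P(r)=r(1-r)/(2-r)$ for $0\le r\le1$. The numbers $r$ and $r'=2(1-r)/(2-r)$ have sum $1+P(r)$ and product $2P(r)$. Thus
$$
T(t)=\frac12\Bigl(1+P(t)-\sqrt{(1+P(t))^2-8P(t)}\Bigr)
$$
is a cheap continuous function of period $1$, with $T(r)=\min\{r,r'\}$ on $[0,1]$. If $r\le4/7$, then $r'\ge3/5>r$. Therefore
$$
T(j+r)=r\qquad(j\in\mathbb Z,\ 0\le r\le4/7).\tag{4.3}
$$

*Step 6: arbitrary functions.* Put $S(t)=t-T(t)$. For $M\in\mathbb N$ and $C\in\mathbb R$ define
$$
u_i(t)=T\Bigl(C\,Q\bigl(2-\pi-S(Mt+i/7)\bigr)\Bigr),\qquad i=0,\dots,6,
$$
and let $u_{M,C}$ be the pointwise median of $u_0,\dots,u_6$. The median is the maximum, over all sets of four indices, of the minimum of the corresponding functions. Hence the family of all $u_{M,C}$ is cheap.

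Let $f:[0,1]\to[0,1/2]$ be continuous, and let $\varepsilon>0$. Choose $M$ so that $|f(t)-f(t')|<\varepsilon$ whenever $|t-t'|\le1/M$. Since $\pi$ is transcendental, the numbers $1/(\pi+j)$, $0\le j\le M$, are linearly independent over $\mathbb Q$. By Kronecker's theorem, the vectors $\bigl(C/(\pi+j)\bigr)_{j=0}^M$, $C\in\mathbb R$, are dense modulo $\mathbb Z^{M+1}$. By (4.3) and the continuity of $T$, we can choose $C$ with
$$
\Bigl|T\Bigl(\frac C{\pi+j}\Bigr)-f\Bigl(\frac jM\Bigr)\Bigr|<\varepsilon,\qquad j=0,\dots,M.
$$

Fix $t\in[0,1]$. For at least four of the seven indices $i$, the fractional part of $Mt+i/7$ lies in $[0,4/7]$. For such an index, $S(Mt+i/7)$ is an integer $j\in\{0,\dots,M\}$ with $|j-Mt|<1$. Since $Q(2-\pi-j)=1/(\pi+j)$, we get $|u_i(t)-f(t)|<2\varepsilon$. When four of seven numbers lie in an interval, so does their median. Hence
$$
|u_{M,C}(t)-f(t)|<2\varepsilon\qquad(0\le t\le1).
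$$

Affine changes of the argument and of the value reduce any continuous function on a compact interval to the case just treated. So the functions $A\circ u_{M,C}\circ B$, with $A$ and $B$ affine, are dense in $C(\mathbb R)$. They form a cheap family, and therefore $C(\mathbb R)$ is cheap. ∎

Theorem 2.3 now gives the multivariate statement.

**Corollary 4.1.** *Let $g$ be the function (4.1), and let $N$ be as in Theorem 4.1. Every continuous function on a compact subset of $\mathbb R^d$ is a uniform limit of functions obtained from the coordinate functions by applications of $g$ and at most $(2d+1)\bigl((d+1)N+d\bigr)-1$ additions.*

Iteration is essential here. A network of fixed size with the activation (4.1) cannot approximate all continuous functions, even with arbitrary real weights. Its outputs form a semialgebraic family, so in one variable they have a uniformly bounded number of intervals of monotonicity (compare [15, Theorem 5]). The value of $N$ given by our proof is large, and we do not know whether a semialgebraic generator can attain the optimal value two.
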